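# A Sharp Query Threshold for Average Linkage using Approximate Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Average linkage needs quadratically many distance computations in general metric spaces. Moseley, Vassilvitskii and Wang showed that a $\gamma$-approximate nearest neighbor (ANN) data structure avoids this cost, if each merge may be about $5\gamma+4$ times as expensive as the best one.

We show that the threshold for subquadratically many queries is exactly $\gamma+1$. Every larger ratio is achievable with $\tilde O(n^{3/2})$ distance computations and ANN operations, though with superquadratic additional computation. Every smaller ratio requires $\Omega(n^2)$ of them when the ANN is a black box. If ANN operations take polynomially sublinear time, we obtain ratio $\gamma+2+\epsilon$ in truly subquadratic time. For the shortest path metric of any undirected graph with $m$ edges, we obtain a constant ratio in near-linear time and ratio $3+\epsilon$ in time $\tilde O(m^{2-\Omega(\epsilon)})$. Under SETH, ratios below 2 need time $m^{2-o(1)}$. The algorithms are randomized, and their bounds hide a logarithm of the aspect ratio.

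## 1 Introduction

Average linkage builds a hierarchical clustering by repeatedly merging the two clusters with the smallest average distance. A run is *$c$-approximate* if every merge is within a factor $c$ of the cheapest one available. With only a distance oracle, no constant $c$ is attainable in $o(n^2)$ queries, because the closest pair of points can be hidden (10).

Moseley, Vassilvitskii and Wang (15) proposed to add one primitive, an ANN data structure with some approximation factor $\gamma$. For single linkage this gives ratio $\gamma+\epsilon$. For average linkage their ratio is $(5\gamma+4)(1+O(\epsilon))$, which is about 9 even when nearest neighbors are exact. This leaves a basic question. Is average linkage as easy as nearest neighbor search, and if not, how large is the gap?

Their motivating example raises a second question. They observe that no fast algorithm is known for shortest path distances in a road network, and they work with a Euclidean proxy instead. Can a general graph metric be clustered quickly without a proxy?

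We answer the first question exactly in terms of queries, and up to an additive 1 in terms of time. The answer to the second is yes, though accuracy better than a factor of 2 is conditionally out of reach.

**Related Work** Indyk and Motwani (11) used ANNs for minimum spanning trees, and hence for single linkage. Abboud *et al.* (1) treated Ward's method and average linkage in $\ell_1$, and Bateni *et al.* (4) treated Euclidean centroid linkage. For average linkage with a black-box ANN in a general metric, the best explicit ratio we know of is that of (15), which uses a near-linear number of operations.

Andoni *et al.* (3) recently studied spanners in a similar model. They obtain stretch $O(\gamma k)$ and prove an $\Omega(\gamma k)$ lower bound, where $k$ governs the running time. Exact linkage on such a spanner has ratio $O(\gamma)$. Their lower bound, like ours, hides a planted short distance behind longer valid answers. Work on graph-based linkage (5, 8) treats edges as similarities, which is a different problem from clustering a shortest path metric.

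**Our Contributions** We count distance computations and ANN operations together as *calls*. Distance computations are also the cost measured in the experiments of (15).

- We give a $(\gamma+1+\epsilon)$-approximation with $\tilde O(n^{3/2})$ calls and $\tilde O(n^{5/2})$ other work (Theorem 7).
- We prove that every black-box algorithm with ratio below $\gamma+1$ makes $\Omega(n^2)$ calls. For $\gamma>1$, the exponent $3/2$ is also optimal just above the threshold (Theorem 5).
- If operations on an ANN of size $b$ take time $\tilde O(b^\rho)$ with $\rho<1$, and distances take time $\tilde O(1)$, we give a $(\gamma+2+\epsilon)$-approximation in time $\tilde O(n^{2-\kappa})$. The constant $\kappa>0$ is tiny, but does not depend on $\epsilon$ (Theorem 10).
- For undirected graph metrics we give a large constant ratio in expected time $\tilde O(m)$, and ratio $3+\epsilon$ in time $\tilde O(m^{2-\Omega(\epsilon)})$. We rule out ratios below 2 in truly subquadratic time under randomized SETH (Theorems 11–13).

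## 2 Preliminaries

**Average linkage.** Let $(S,d)$ be a metric on $n$ points, scaled to have minimum distance 1 and diameter $\Delta$. For nonempty $A,B\subseteq S$, not necessarily disjoint, let
$$\operatorname{avg}(A,B)=\frac1{|A||B|}\sum_{a\in A,\,b\in B}d(a,b).$$
We identify a point with its singleton. The function $\operatorname{avg}$ satisfies the triangle inequality. In particular, $\operatorname{avg}(A,A)\le2\operatorname{avg}(A,B)$. We also use *convexity*: for disjoint $A$ and $B$, the value $\operatorname{avg}(A\cup B,C)$ is a convex combination of $\operatorname{avg}(A,C)$ and $\operatorname{avg}(B,C)$.

**Definition 1.** *The cost of merging $A$ and $B$ is $\operatorname{avg}(A,B)$. A sequence of $n-1$ merges, starting from singletons, is $c$-approximate if each costs at most $c$ times the minimum cost over pairs of distinct current clusters.*

**Approximate nearest neighbors.** We use the standard promise version of the problem.

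**Definition 2.** *A $\gamma$-ANN maintains a set $P\subseteq S$ under insertions and deletions. A query $Q_P(q,r)$ returns either $\emptyset$ or a point of $P$ within distance $\gamma r$ of $q$. It may return $\emptyset$ only if no point of $P$ is within distance $r$ of $q$.*

We assume that all answers are valid. As in (15), a proxy metric with distortion $\beta$ and a $\gamma'$-ANN provides a $\beta\gamma'$-ANN for $d$.

Throughout, $\gamma\ge1$ and $\epsilon>0$ are constants, and $\eta$ is a sufficiently small constant multiple of $\epsilon/\gamma$. We write $x\lesssim y$ for $x\le(1+O(\eta))y$. The notation $\tilde O$ hides polylogarithmic factors and a factor $1+\log\Delta$. We may assume $\log\Delta\le n$, since otherwise our bounds permit the exact algorithm.

**Estimating averages.** The following form of importance sampling is standard; see (6).

**Lemma 3.** *After $\tilde O(|A|)$ preprocessing for each set $A$, we can compute in time $\tilde O(1)$ a value $\operatorname{est}(A,B)$ that with high probability lies between $\operatorname{avg}(A,B)$ and $(1+\eta)\operatorname{avg}(A,B)$. Access to values $\tilde d\in[d,(1+\eta/4)d]$ suffices.*

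*Proof.* Among $O(\log n)$ random points of $A$, choose $c_A$ to minimize $m_A=\frac1{|A|}\sum_{a\in A}\tilde d(a,c_A)$. By Markov's inequality, with high probability $m_A\le4\operatorname{avg}(A,A)\le8\operatorname{avg}(A,B)$. Put
$$\pi_A(a)=\frac{1+\tilde d(a,c_A)/m_A}{2|A|},$$
or take $\pi_A$ uniform if $m_A=0$. Draw $a\sim\pi_A$ and $b\sim\pi_B$. The variable $\tilde d(a,b)/(|A|\pi_A(a)|B|\pi_B(b))$ is an unbiased estimate of the average of $\tilde d$. It is at most $8(m_A+m_B+d(c_A,c_B))=O(\operatorname{avg}(A,B))$. Average $O(\eta^{-2}\log n)$ copies and divide by $1-\eta/8$. ∎

Each estimate is stored when first computed. In the analysis we regard all estimates involving a cluster as drawn when that cluster is created. There are $O(n^2)$ estimates, and we assume all are accurate.

**Phases.** As in (1, 15), we use thresholds $\delta=(1+\eta)^j$ for $j=1,2,\dots$. Two distinct clusters are *close* if their average distance is below $\delta$. They are *mergeable* if their estimate is below $(1+\eta)\delta$. Close pairs are mergeable.

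A phase must end with no close pair. By convexity, all pairs then have cost at least $\delta/(1+\eta)$ throughout the next phase. To obtain ratio $c+\epsilon$, it therefore suffices to use merges of cost $\lesssim c\delta$. There are $O(1+\log\Delta)$ phases.

## 3 Warm-up: Hiding a Close Pair from an ANN

The lower bound explains where $\gamma+1$ comes from. We force the algorithm to form certain clusters, and plant two of them at distance 1. Any two clusters contain a pair of points at distance $\gamma$, which the ANN can report instead of the planted pair.

Let $c_\gamma=(\gamma+\sqrt{\gamma^2+8\gamma})/2$. For $\gamma>1$ we have $\gamma+1<c_\gamma<2\gamma$. We use $g$ groups $G_1,\dots,G_g$ of $k$ points each, with $n=gk$, and one of two parameter choices:

1. If $c<\gamma+1$, let $\tau=1/2$ and $p=1$.
2. If $\gamma>1$ and $\gamma+1\le c<c_\gamma$, let $\tau=(c_\gamma-\gamma)/2=\gamma/c_\gamma$ and $p=g^{-1/2}$.

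Put $D=\gamma+2\tau$. In both cases $\tau\le1$, $c\tau<\gamma$ and $c<D\le2\gamma$. Choose the constant $k$ so that $D-2/k>c$.

Distinct points of a group are at distance $\tau$. Each pair of groups independently receives, with probability $p$, a *portal*: a uniformly random pair $(u,v)$ with one point in each group. For $x$ in the group of $u$ and $y$ in the group of $v$, set
$$d(x,y)=\gamma+\tau[x\ne u]+\tau[y\ne v].$$
Between groups without a portal, all distances are $D$. This is a metric: distances across groups lie in $[\gamma,2\gamma]$, and moving an endpoint within its group changes them by at most $\tau$. Its scale is immaterial.

Let $d^{ij}$ be the shortest path metric obtained by adding edges of length 1 between all of $G_i$ and all of $G_j$.

**Lemma 4.** *Suppose $d^{ij}(x,y)<d(x,y)$ for a pair that does not join $G_i$ to $G_j$. Then $d^{ij}(x,y)\ge\gamma+1$. Moreover, up to exchanging $x,y$ and exchanging $i,j$, we have $y\in G_j$, and $x$ lies in a third group with a portal to $G_i$.*

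*Proof.* A shorter path uses a new edge, so distances within groups are unchanged. If both endpoints are outside $G_i\cup G_j$, the path has length at least $2\gamma+1>D$. So assume $x$ is outside and $y\in G_j$.

Let the first new edge start at $a$. The length is at least $d(x,a)+1\ge\gamma+1$. If $a\in G_j$, then $d(x,a)+1\ge d(x,y)$, which is no improvement. Hence $a\in G_i$ and $d(x,a)<D$, so there is a portal. ∎

**Theorem 5.** *Suppose a randomized algorithm is $c$-approximate with probability at least $2/3$, for every metric and every valid $\gamma$-ANN. If $c<\gamma+1$, it makes $\Omega(n^2)$ calls in the worst case. If $\gamma>1$ and $c<c_\gamma$, it makes $\Omega(n^{3/2})$ calls. This holds for all large multiples $n$ of a constant, even if each query may specify an arbitrary set $P$ for free.*

*Proof.* We first describe the answers on $d$. To *inspect* a pair of groups is to reveal whether it has a portal, and where. A distance query across groups inspects that pair of groups. A query $Q_P(q,r)$ is answered as follows.

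- If $P$ has a point of $q$'s group within distance $r$, return it.
- Otherwise, if $r<1$, return $\emptyset$.
- Otherwise scan the other groups that meet $P$, inspecting each together with $q$'s group. Return the first point of $P$ found within distance $\gamma r$, or $\emptyset$ if there is none.

Given the history, each first inspection of a pair ends its call with probability at least $p/k^2$. Indeed, the portal may join $q$ to a given point of $P$. Thus $Q$ calls inspect at most $Qk^2/p$ pairs in expectation.

If $\{i,j\}$ is never inspected, all these ANN answers are also valid for $d^{ij}$. This is clear for nonempty answers and for $r<1$. Consider an empty answer with $r\ge1$ and $P\ne\emptyset$. No pair $(q,y)$ with $y\in P$ joins $G_i$ to $G_j$, since the scan would have inspected $\{i,j\}$. Also $\gamma r<D$, so $r<2\le\gamma+1$. By Lemma 4, no point of $P$ has moved within distance $r$.

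On $d^{ij}$, let the ANN give the above answer whenever it is valid, and any valid answer otherwise. Run the algorithm on $d$ and on $d^{ij}$ with the same coins, for uniformly random $\{i,j\}$. The runs are identical unless $\{i,j\}$ is inspected or a queried distance changes.

With parameter choice 1 we have $D=\gamma+1$, so no distance outside $G_i\times G_j$ changes. With choice 2, every group has at most $2pg$ portals with probability $1-o(1)$. A distance query then changes for at most $4pg$ pairs $\{i,j\}$. Consequently the runs agree with probability at least $0.9$ if $Q$ is a small enough constant times $g^2$ or $g^{3/2}$, respectively.

Since $c\tau<\gamma$, a $c$-approximate run on $d$ completes every group before merging across groups. It then merges two groups $G_a,G_b$ at cost at least $D-2/k>c$. With probability $1-o(1)$, the pair $\{i,j\}$ avoids $a$ and $b$. This merge then has the same cost in $d^{ij}$, where a merge of cost 1 is available. The two runs therefore both succeed with probability at most $0.1+o(1)$. The assumed guarantee makes this probability at least $1/3$, a contradiction. ∎

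## 4 Average Linkage with Few Queries

**Algorithmic Structure** Fix a phase. In this section, distinct clusters are *neighbors* if their estimate is at most $(1+\eta)^2(\gamma+1)\delta$. We can afford to merge neighbors, and a cluster with many neighbors can find one by sampling.

The difficulty is to find the close pairs among the remaining clusters. An ANN query can return a huge number of points at distance $\gamma\delta$ that have nothing to do with a close pair. We arrange the queries so that each answer contradicts a hypothesis that has already passed a random test. Such answers must be rare.

**Construction of Landmarks and Pivots** Let $h_B(z)=\operatorname{est}(z,B)/(1+\eta)$, which is at most $\operatorname{avg}(z,B)$. A point $z$ *refutes* a pair $(a,B)$ if
$$h_B(z)-d(z,a)\ge\delta.$$
If $\operatorname{avg}(a,B)<\delta$, no point refutes $(a,B)$. This is the usual triangle inequality test of metric indexing (14).

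**Lemma 6.** *Let $\mathcal U$ be a family of disjoint clusters, each with at most $\sqrt n$ neighbors in $\mathcal U$. With $\tilde O(n^{3/2})$ calls we can list $\tilde O(n^{3/2})$ pairs that, with high probability, include every $(a,B)\in S\times\mathcal U$ with $\operatorname{avg}(a,B)<\delta$.*

*Proof.* Sample $\Theta(\sqrt n\log n)$ points as *landmarks*. Compute $d(\ell,a)$ and $h_B(\ell)$ for every landmark $\ell$, point $a$ and cluster $B\in\mathcal U$. Let $K(a)$ consist of the $B\in\mathcal U$ for which no landmark refutes $(a,B)$. It contains all the clusters we want for $a$. With high probability,
$$\text{at most }\sqrt n\text{ points refute }(a,B)\text{ whenever }B\in K(a).\tag{1}$$

If $|K(a)|\le4\sqrt n$, list $(a,B)$ for all $B\in K(a)$. For every other $a$, fix a subset $K'(a)\subseteq K(a)$ of size $\lceil4\sqrt n\rceil$.

Make each cluster of $\mathcal U$ a *pivot* independently with probability $\Theta(\log n/\sqrt n)$. Let $\Pi(a)$ be the set of pivots in $K'(a)$. With high probability there are $\tilde O(\sqrt n)$ pivots, and every $\Pi(a)$ has size $O(\log n)$. Also, for every $B\in\mathcal U$, the set $\Pi(a)$ contains a cluster that is neither $B$ nor a neighbor of $B$, since $K'(a)$ has at least $2\sqrt n$ such clusters.

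For each pivot $C$, build an ANN on $P_C=\{a:C\in\Pi(a)\}$. For each $z\in S$, put
$$r_C(z)=(h_C(z)-\delta)/\gamma.$$
If $r_C(z)\ge0$, repeatedly query $z$ with this radius and delete the answer, until the answer is $\emptyset$. Then reinsert the deleted points. For each reported point $a$, list $(a,B)$ if $z$ belongs to a cluster $B\in\mathcal U$.

A reported point satisfies $d(z,a)\le h_C(z)-\delta$, so $z$ refutes $(a,C)$. By (1), each pair $(a,C)$ is reported at most $\sqrt n$ times. There are $\tilde O(n)$ such pairs and $\tilde O(n^{3/2})$ empty answers. This proves both size bounds.

Finally, suppose $\operatorname{avg}(a,B)<\delta$ and $|K(a)|>4\sqrt n$. Choose $C\in\Pi(a)$ that is neither $B$ nor a neighbor of $B$. Then
$$\frac1{|B|}\sum_{z\in B}h_C(z)\ge\frac{\operatorname{est}(B,C)}{(1+\eta)^2}>(\gamma+1)\delta.$$
The mean of $r_C(z)$ over $z\in B$ therefore exceeds $\delta$, while the mean of $d(z,a)$ is below $\delta$. Some $z\in B$ has $d(z,a)<r_C(z)$, and its queries report $a$. ∎

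**Formal Algorithm** At the start of a phase all clusters are *active*. The union of active clusters is active.

> **Algorithm 1.** Repeat while at least two clusters are active.
>
> 1. In turn, each unmatched active cluster examines $\Theta(\sqrt n\log n)$ random active clusters. It is matched to the first unmatched neighbor it finds. Merge the matched pairs, and let $\mathcal U$ be the unmatched active clusters.
> 2. Apply Lemma 6 to $\mathcal U$. For each listed $(a,B)$, let $A$ be the current cluster containing $a$. Record an edge $AB$ if $A$ is active, distinct from $B$, and mergeable with $B$.
> 3. Deactivate every cluster of $\mathcal U$ that has no recorded edge. Choose an inclusion-minimal set of edges covering all clusters that have one. These edges form disjoint stars. Merge each star, adding its leaves to its center one at a time.

**Theorem 7.** *With high probability, Algorithm 1 is $(\gamma+1+\epsilon)$-approximate and makes $\tilde O(n^{3/2})$ calls. Its other work takes time $\tilde O(n^{5/2})$.*

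*Proof.* A cluster with more than $\sqrt n$ unmatched neighbors at its turn finds one with high probability. So Lemma 6 applies to $\mathcal U$.

If an active $A$ is close to $B\in\mathcal U$, some $a\in A$ has $\operatorname{avg}(a,B)<\delta$, and the edge is recorded. By induction and convexity, a deactivated cluster is close to no other cluster for the rest of the phase. Hence the phase ends with no close pair.

Merges in step 1 cost $\lesssim(\gamma+1)\delta$. Any two members of a star are at average distance at most $2(1+\eta)\delta$. By convexity this bounds the merges in step 3, and $2\le\gamma+1$.

In each iteration, every active cluster is deactivated or merged. There are therefore $O(\log n)$ iterations per phase, each with $\tilde O(n^{3/2})$ calls. Computing the sets $K(a)$ dominates the other work. ∎

## 5 Average Linkage in Subquadratic Time

We now avoid computing the sets $K(a)$, at an additive cost of 1 in the ratio. Assume that a distance takes time $\tilde O(1)$, and that an ANN operation on at most $b$ points takes time $\tilde O(b^\rho)$, where $0\le\rho<1$ is constant. We use the ANN only in *batches*: build it on a set $P$ and query all of $S$ with one radius. A batch takes time $\tilde O(n|P|^\rho)$. Set
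$$\alpha=10^{-12},\qquad\kappa=\alpha(1-\rho)/6,\qquad M=n^{1-\alpha}.$$
We have not optimized these constants.

**Algorithmic Structure** Some clusters are *dormant*: they wait for a merge that has already been planned. Any other cluster is *big* if it has at least $n^\kappa$ points, and *small* otherwise. Big clusters are few enough to compare with everything.

Small clusters are only ever formed from mergeable pairs of small clusters. Now $\operatorname{avg}(A\cup B,A\cup B)$ is a convex combination of $\operatorname{avg}(A,A)$, $\operatorname{avg}(B,B)$ and $\operatorname{avg}(A,B)$. By induction,
$$\operatorname{avg}(B,B)\le(1+\eta)\delta\quad\text{for every small }B.\tag{2}$$

Partition the small clusters into $O(\log n)$ *classes*, with sizes in a class agreeing up to a factor $1+\eta$. Put $\Lambda=(\gamma+1+4\eta)\delta$. In this section, *neighbors* are distinct clusters of the same class with estimate at most $(1+\eta)(\Lambda+\delta)$. This bound is $\lesssim(\gamma+2)\delta$.

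By sampling, in time $\tilde O(n^{1+\alpha})$, we mark some clusters as *crowded*. With high probability, every cluster with at least $M$ neighbors is marked, and every marked cluster has at least $M/2$ neighbors. The next two lemmas handle classes with few and with many crowded clusters.

**Lemma 8.** *If a class $\mathcal Y$ has fewer than $M$ crowded clusters, then in time $\tilde O(n^{2-2\kappa})$ we can produce a list containing every $(z,B)\in S\times\mathcal Y$ with $\operatorname{avg}(z,B)<\delta$.*

*Proof.* Split $\mathcal Y$ into blocks of $\lceil n^{\alpha/2}\rceil$ clusters, the last possibly smaller. For $b\in B\in\mathcal Y$, let $w(b)=\operatorname{est}(b,B)$. For each block and each multiple $t\in[0,\Lambda]$ of $\eta\delta$, run a batch with radius $(\Lambda-t)/\gamma$ on the points $b$ of the block with $w(b)\le t$. Say that $z$ *flags* the block if one of its queries is nonempty.

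If $z$ flags a block, some cluster $B'$ in it has $\operatorname{avg}(z,B')\le(\Lambda-t)+t=\Lambda$.

Conversely, suppose $\operatorname{avg}(z,B)<\delta$. By (2), the mean of $\gamma d(z,b)+w(b)$ over $b\in B$ is below $(\gamma+1+3\eta)\delta$. Choose $b$ attaining at most this mean, and round $w(b)$ up to $t$. Then $d(z,b)\le(\Lambda-t)/\gamma$, so $z$ flags the block of $B$.

If $z$ flags at most $2M$ blocks, list it with every cluster in those blocks. If it flags more, any $B$ with $\operatorname{avg}(z,B)<\delta$ has at least $M$ neighbors, by the triangle inequality through $z$. It therefore suffices to list such a $z$ with every crowded cluster.

The list has size $O(n^{2-\alpha/2})$. The batches take time $\tilde O(n^{2-\alpha/2+\rho(\alpha/2+\kappa)})$. Both bounds are $\tilde O(n^{2-2\kappa})$. ∎

**Construction of Bundles** Many crowded clusters offer many affordable merges, but arbitrary ones could destroy (2). We instead plan a sequence of merges that ends in one big cluster. Its intermediate clusters are far, on average, from every point, so they can safely wait. This extends the deviation filter of (15).

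**Lemma 9.** *Suppose a class $\mathcal Y$ has at least $M$ crowded clusters. In time $\tilde O(n^{5/4})$ we can find, with high probability, a bundle of at least $\sqrt n$ of its clusters, numbers $\beta_1,\beta_2$, and a plan that merges the bundle in three stages, such that:*

1. *Merges in stage 0 cost $\lesssim(\gamma+2)\delta$.*
2. *For $j=1,2$, merges in stage $j$ cost $\lesssim3\beta_j$.*
3. *For $j=1,2$, each piece $X$ of the bundle present just before stage $j$ satisfies $\operatorname{avg}(z,X)\ge\beta_j$ for all $z\in S$.*

*Proof.* There are at least $M^2/2$ ordered pairs of neighbors. Their estimates lie in $O(1)$ intervals of the form $(T/(1+\eta),T]$. By sampling, find $T\lesssim(\gamma+2)\delta$ such that the graph $H$ of neighbors with estimates in this interval has density $p\ge n^{-3\alpha}$ in $\mathcal Y^2$. Edges of $H$ have true cost between $T/(1+\eta)^2$ and $T$.

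Call a tuple $Z=(A_1,B_1,\dots,A_k,B_k)\in\mathcal Y^{2k}$ a *biclique* if every $A_iB_j$ is an edge of $H$. By two applications of Jensen's inequality, a uniform tuple is a biclique with probability at least $p^{k^2}$.

Let $F_Z(z)$ be the mean of $\operatorname{est}(z,C)$ over the $2k$ entries $C$ of $Z$. The entries have nearly equal sizes. So if they are distinct and have union $X$, then $\operatorname{avg}(z,X)$ is within a factor $(1+\eta)^2$ of $F_Z(z)$.

*Choosing a tuple length.* Put $s=420$, $\theta=n^{-1/4}$ and
$$\lambda_0=0.75\,T,\qquad\lambda_1=1.05\,T,\qquad\lambda_2=1.5(1+\eta)T.$$
For $t\in\{0,1,2\}$, a tuple with $k=s^t$ is *$t$-good for $z$* if it is a biclique and $F_Z(z)\le\lambda_t$. Let $q_t(z)$ be the probability of this for a uniform tuple.

We claim that $q_2(z)\ge\theta$ for some $z$. Take $k=s^2$. By averaging, some pair $(A^*,B^*)$ extends at least a $p^{(k+1)^2}$ fraction of the tuples $Z$ to a biclique. For each such $Z$ we have $\operatorname{avg}(A^*,B_i)\le T$ and $\operatorname{avg}(A^*,A_i)\le2T$. Hence $Z$ is 2-good for some $z\in A^*$. Since $|A^*|<n^\kappa$, one such $z$ satisfies
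$$q_2(z)\ge n^{-3\alpha(s^2+1)^2-\kappa}\ge\theta.$$

For every $z$ and $t$, use $\tilde O(1/\theta)$ samples to accept if $q_t(z)\ge\theta$ and reject if $q_t(z)<\theta/2$. This takes time $\tilde O(n^{5/4})$. Choose the smallest $t$ with an accepted point $z^*$. Then $q_t(z^*)\ge\theta/2$. If $t>0$, we also have $q_{t-1}(z)<\theta$ for every $z$.

*Choosing the bundle.* Draw uniform tuples with $k=s^t$. Keep a tuple if it is $t$-good for $z^*$ and its entries are distinct and unused. Stop when at least $\sqrt n$ clusters are used. A repeated or used entry has probability $O(\sqrt n/M)=o(\theta)$, so $\tilde O(n^{3/4})$ draws suffice.

We claim that every kept tuple satisfies
$$F_Z(z)\ge\frac{2\lambda_t}{3(1+\eta)^2}\quad\text{for all }z\in S.\tag{3}$$
For $t=0$, this follows from $F_Z(z)\ge\operatorname{avg}(A_1,B_1)/2$.

For $t>0$, a drawn tuple is a concatenation of $s$ independent tuples of the preceding length. The probability that 20 of them are $(t-1)$-good for a common point is at most $n\binom s{20}\theta^{20}=O(n^{-4})$. With high probability this happens in no draw. The $s$ parts of a kept tuple are bicliques, so for each $z$, all but at most 19 of them have $F$-value above $\lambda_{t-1}$. Thus $F_Z(z)\ge\frac{20}{21}\lambda_{t-1}$, which implies (3).

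*The plan.* Set $\beta_1=T/(2(1+\eta)^4)$ and $\beta_2=2\lambda_t/(3(1+\eta)^4)$.

Stage 0 merges each $A_i$ with $B_i$, at cost at most $T$. The argument for $t=0$ in (3) gives property 3 for $\beta_1$.

Stage 1 merges the pairs within each kept tuple. Two such pairs are at average distance $\lesssim(2T+T+T+2T)/4\lesssim3\beta_1$. By convexity, this bounds every merge of the stage. Inequality (3) gives property 3 for $\beta_2$.

Stage 2 merges the resulting clusters. Each is within average distance $\lesssim\lambda_t$ of $z^*$, so each merge costs $\lesssim2\lambda_t\lesssim3\beta_2$. ∎

**Formal Algorithm** When a bundle is found, perform stage 0 at once. To *advance* a bundle, perform its next stage $j$ as long as $\beta_j<\delta$. Its pieces are dormant until stage 2 is complete, when they have become one big cluster.

> **Algorithm 2.** In each phase:
>
> 1. Advance all bundles.
> 2. Repeat for $\lceil2n^\kappa\rceil$ rounds:
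>    - While a class has at least $M$ crowded clusters, extract and advance a bundle, and recompute the marks.
>    - Apply Lemma 8 to every class. Each listed $(z,B)$ proposes the pair consisting of $B$ and the cluster of $z$. Merge a maximal matching among the proposed mergeable pairs of small clusters.
> 3. Compare every small cluster with every big cluster. Then merge each small cluster that was mergeable with a big one into one such big cluster.
> 4. While two big clusters are mergeable, merge them.

**Theorem 10.** *Under the time assumptions of this section, Algorithm 2 is $(\gamma+2+\epsilon)$-approximate and runs in time $\tilde O(n^{2-\kappa})$, with high probability.*

*Proof.* Bundle merges cost $\lesssim(\gamma+2)\delta$, by Lemma 9 and $3\le\gamma+2$. Merges in step 3 cost at most $2(1+\eta)\delta$, as in a star. All other merges join mergeable pairs.

We next check that no close pair survives. A dormant cluster has average distance at least $\delta$ from every point, and hence from every cluster.

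Suppose small clusters $X,Y$ are close after a round of step 2. By convexity, they contain clusters $X',Y'$ that were close before that round. Lemma 8 proposed this pair, so one of its members was matched. Hence $|X|+|Y|\ge|X'|+|Y'|+1$. After $j$ rounds, every close pair of small clusters thus has total size at least $j+2$. None remains after step 2.

A cluster still small after step 3 is close to none of the clusters present before that step. By convexity it is close to none of their unions. Step 4 removes the remaining close pairs.

At most $\sqrt n$ bundles are ever extracted, so finding them and updating the marks takes time $\tilde O(n^{7/4})$. The rest of step 2 takes time $\tilde O(n^{2-\kappa})$ per phase. There are at most $n^{1-\kappa}$ big clusters, so step 3 takes the same time. Step 4 has at most $n^{1-\kappa}$ merges, each followed by $\tilde O(n)$ work to preprocess and compare the new cluster. ∎

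## 6 Shortest Path Metrics

Let $G$ be a connected undirected graph with $m$ edges of positive length. Let $S$ be any subset of its vertices, with the shortest path metric. Individual distances are now expensive, but an exact batch takes one multi-source run of Dijkstra's algorithm.

**Near-linear time.** We choose centers greedily by nearby mass, in the spirit of Mettu and Plaxton (13). The randomized implementation follows Eppstein *et al.* (9). We also use Cohen's theorem (7): given nonnegative vertex weights, the total weight within distance $R$ of every vertex can be estimated within a factor $1.1$, with high probability, in time $\tilde O(m)$.

**Theorem 11.** *On any such graph, a hierarchy that is $O(1)$-approximate with high probability can be computed in expected time $\tilde O(m)$.*

*Proof.* Use scales $R=1,13,13^2,\dots$. At the start of scale $R$ we maintain two invariants. Every cluster lies within distance $R/4$ of a designated center, and distinct clusters have average distance at least $R/468$. Both hold for singletons at $R=1$.

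For a center $x$, let $\mu(x)$ be the total size of the clusters whose centers are within distance $R$ of $x$. Estimate these values and bucket the estimates by powers of $1.5$. Order the centers by decreasing bucket, and randomly within each bucket. If $v$ precedes $x$, then $\mu(x)\le2\mu(v)$.

In this order, select each center that is more than $3R$ from all previously selected centers. Assign a center $x$ to the selected center within distance $R$, if there is one; it is unique. Otherwise assign $x$ to the first selected center within distance $3R$, which precedes $x$. For each selected $v$, merge the clusters assigned to $v$ and make $v$ their center.

The new radii are at most $13R/4$, as the next scale requires. Every merge costs at most $13R/2$, so the ratio is at most $3042$.

To prove separation, let $X$ be a new cluster with center $v$, and suppose $d(z,v)>3R/2$. Consider the old clusters in $X$ whose centers are within $R/2$ of $z$. If $x$ is one such center, then $d(x,v)>R$, so $v$ precedes $x$. These clusters therefore have total size at most $\mu(x)\le2\mu(v)$. The cluster $X$ also contains $\mu(v)$ points whose old centers are within $R$ of $v$. So at least a third of $X$ is at distance more than $R/4$ from $z$, and $\operatorname{avg}(z,X)\ge R/12$.

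For distinct new clusters $X,Y$, every $z$ is more than $3R/2$ from one of their centers. Averaging over $z\in Y$ gives
$$R/12\le\operatorname{avg}(X,Y)+\operatorname{avg}(Y,Y)\le3\operatorname{avg}(X,Y).$$
Thus $\operatorname{avg}(X,Y)\ge R/36=13R/468$, as required.

To implement a scale, maintain each vertex's distance to the selected set. After each selection, run Dijkstra's algorithm, expanding only vertices whose distance improves. This identifies both the nearest selected center and the first one within $3R$.

Fix a vertex and a bucket. Given that the next selection improves this vertex, it is uniform among the eligible centers that would do so. Their number then halves with probability at least $1/2$. There are thus $O(\log n)$ expected improvements per vertex per bucket, and $O(\log n)$ buckets. ∎

**Subquadratic time.** We combine Algorithm 2 with a distance oracle of Agarwal (2), whose construction we recall in the proof.

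**Theorem 12.** *On any such graph, a $(3+\epsilon)$-approximate hierarchy can be computed in time $\tilde O(m^{2-\Omega(\epsilon)})$, with high probability.*

*Proof.* Run Algorithm 2 with $\gamma=1$ and $\rho=0$. It uses $\tilde O(n^{1-\kappa})$ batches, each taking time $\tilde O(m)$. It accesses distances only through Lemma 3. We therefore need $\tilde O(n^{2-\kappa})$ distances, each within a factor $1+\eta/4$.

Split vertices using zero-length edges to make the degree at most 3. Let $k=\lceil8/\eta\rceil$ and $b=m^{\kappa/(3k)}$. Sample each vertex with probability $1/b$, and compute all distances from the sampled vertices in time $\tilde O(m^2/b)$.

From each vertex $u$, run Dijkstra's algorithm until it settles a sampled vertex $\nu(u)$, at distance $h(u)$. Store the $O(b\log m)$ vertices reached, with their tentative distances.

For a query $(u,v)$, follow these stored lists from $u$ to depth $k$. Each visited vertex $x$ offers a route to $v$ through $\nu(x)$, and a direct route if $x=v$. Return the shortest route offered. This takes time $O(m^{\kappa/2})$.

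Follow a shortest path from $u_0=u$ to $v$. Let $u_{i+1}$ be the first later vertex that is either $v$ or at distance at least $h(u_i)$ from $u_i$. If $h(u_i)=0$, an exact route is already offered. Otherwise $u_{i+1}$ is stored at $u_i$ with its exact distance, because its predecessor was settled.

Either this process reaches $v$ within $k$ steps, or some $h(u_i)\le d(u,v)/k$. In the latter case, the route through $\nu(u_i)$ has length at most $(1+2/k)d(u,v)$. The total time is $\tilde O(m^{2-\kappa/(3k)})$. ∎

**Hardness.** The barrier of Section 3 at $\gamma=1$ persists for explicit graphs. We use a theorem of Karthik C. S. and Manurangsi (12, Theorem 1.6 and Section 6). Given $N$ Boolean vectors of dimension $N^{o(1)}$ and a threshold $t$, the task is to distinguish two cases: some two distinct vectors have inner product at least $t$, or all such inner products are below $t/\log^3N$. Under the Strong Exponential Time Hypothesis (SETH) for randomized algorithms, this cannot be done in time $O(N^{2-\xi})$ for any $\xi>0$.

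**Theorem 13.** *Assume randomized SETH. For any $c<2$ and $\xi>0$, no $O(m^{2-\xi})$-time algorithm computes a $c$-approximate hierarchy of a given vertex subset, even in unweighted graphs.*

*Proof.* Choose $\zeta>0$ with $4(1-4\zeta)>2c$, and let $k=\lceil3\zeta^{-1}\log_2N\rceil$. For each vector $x$, create a clique on $(x,1),\dots,(x,k)$. These vertices form $S$. Join each of them to a common hub by a private path of length 2.

For each $(i,j)\in[k]^2$ and each coordinate $s$, independently create a vertex $w_{ijs}$ with probability $\min\{1,(\ln N)/t\}$. Join it to $(x,i)$ and $(x,j)$ for every $x$ with $x_s=1$, and discard isolated vertices. The graph has $N^{1+o(1)}$ edges.

Vectors $x,y$ *share* $(i,j)$ if some created $w_{ijs}$ has $x_s=y_s=1$. A fixed pair with $\langle x,y\rangle\ge t$ shares all $(i,j)$ with probability at least $1-k^2/N$. Its two cliques then have average distance 2.

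If $\langle x,y\rangle<t/\log^3N$, each $(i,j)$ is shared independently with probability $O(1/\log^2N)$. The probability of sharing at least $\zeta k$ pairs is at most
$$\left(O\!\left(\frac{k}{\zeta\log^2N}\right)\right)^{\zeta k}\le N^{-3}.$$
So with high probability this happens for no such $x,y$.

A path of at most three edges between two cliques uses one vertex $w_{ijs}$ and at most one clique edge. One of its endpoints therefore has an index occurring in a shared pair. For $x,y$ with small inner product, at most $2\zeta k$ indices occur in this way. Their cliques consequently have average distance at least $4(1-2\zeta)^2>2c$.

Distances are 1 within cliques and at least 2 across them. A $c$-approximate run must complete every clique first. If some inner product is at least $t$, its next merge costs at most $2c$. That merge therefore identifies vectors with inner product at least $t/\log^3N$. Computing this one inner product distinguishes the two cases. ∎

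## 7 Conclusion

With a black-box $\gamma$-ANN, subquadratically many calls suffice for every ratio above $\gamma+1$ and for no ratio below it. Average linkage is thus harder than single linkage by an additive 1. Every undirected graph metric admits a constant approximation in near-linear time, without a proxy.

We have not determined the threshold for truly subquadratic *time*. Our results place it between $\gamma+1$ and $\gamma+2$ for black-box algorithms, and between 2 and 3 for sparse graphs under SETH. The exponent savings in Theorems 10 and 12 and the constant in Theorem 11 are far from practical, and we report no experiments. Closing these gaps, and finding the best ratio achievable with $\tilde O(n)$ calls, remain open.
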